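# Where to Put the Bones: Sharp Guarantees for Seek-and-Soup Model Merging with Any Number of Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Model merging serves users with different priorities from one fixed stock of models. Rewarded Soup builds this stock from single rewards, and Bone Soup builds it from mixtures of rewards. The known proof that mixing helps covers two quadratic rewards whose Hessians are multiples of the identity. We treat **any number $n$ of concave quadratic rewards with arbitrary Hessians**. For two objectives, the known interval of improvement remains valid, is sharp, and survives tuning of the merging coefficients. For three or more, no open set of preferences has such a guarantee, but an exact guarantee holds on average. For every Dirichlet distribution of preferences, we give backbone weights whose expected gain over Rewarded Soup is a positive multiple of the mean squared distance between the two soups. For uniform preferences, these have dominant weight $\beta=2/(n+1)$. We also determine all $\beta$ that never lose on average. They form an interval with endpoints asymptotic to $3/(2n)$ and $(2/n)^{1/3}$. Finally, when no Hessian exceeds $\kappa$ times the average Hessian, our choice has normalized mean regret $O(\kappa^2/n^2)$, which is minimax optimal among all linear merges of $n$ models.

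## 1 Introduction

People who use the same language model rarely agree on how to weigh its helpfulness, safety and factuality. *Controllable multi-objective generation* asks for a system that follows each user's weights without further training. Model merging offers an inexpensive solution. Rewarded Soup (Rame et al., 2023) fine-tunes one model per reward and averages the parameters with the user's weights.

Bone Soup (Xie et al., 2025a) changes the models that are merged. Each *backbone* is trained on a mixture that gives weight $\beta$ to one reward and divides the remainder equally among the others. Theorem 1 of that paper considers two quadratic rewards whose Hessians are distinct multiples of the identity. It shows that Bone Soup beats Rewarded Soup on an interval of preferences of length $\sqrt{2\beta^2-2\beta+1}\ge\sqrt2/2$. The extended version (Xie et al., 2025b) keeps these assumptions, and we know of no stronger comparison.

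The method itself is defined for every $n$, and different rewards are generally sensitive to different directions in parameter space. We therefore ask: *which backbone weights are guaranteed to help when the number of objectives and their curvatures are unrestricted?* Our contributions are the following.

- We extend the two-objective theorem to arbitrary Hessians and tuned coefficients, show that its interval is sharp, and show that it has no pointwise analogue for $n\ge3$ (Theorem 1 and Proposition 1).
- Our main result is an exact identity showing that suitably placed backbones beat Rewarded Soup on average. It holds for every $n$, with no assumption on commutativity or conditioning. We also characterize all mixing levels that never lose on average (Theorems 2 and 3).
- We prove that these backbones attain the minimax mean regret up to an absolute constant. For bounded $\kappa$ the rate is $n^{-2}$, whereas Rewarded Soup can have constant regret (Theorem 4).

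## 2 Problem Formulation and Analyses

We first fix the model and then examine how far a comparison at individual preferences can go.

### 2.1 Problem Formulation

Write $\|v\|_H^2=v^\top Hv$. An **instance** consists of $n\ge2$ rewards on $\mathbb R^d$,
$$r_i(\theta)=r_i(\theta_i)-\|\theta-\theta_i\|_{H_i}^2,\qquad H_i\succeq0,\qquad \sum_iH_i\succ0 .$$
We call $H_i$ the Hessian of $r_i$, dropping the factor $-2$. A **preference** $\mu$ is a point in the interior of the probability simplex $\Delta_n$. Its **testing reward** is $g_\mu=\sum_i\mu_ir_i$. With $H(\mu)=\sum_i\mu_iH_i$, the optimal model and the **regret** are
$$\theta^*(\mu)=H(\mu)^{-1}\sum_i\mu_iH_i\theta_i,\qquad R_\mu(\theta)=\max g_\mu-g_\mu(\theta)=\|\theta-\theta^*(\mu)\|^2_{H(\mu)} .$$

Preferences are drawn from a Dirichlet distribution $\mathrm{Dir}(\alpha)$ with all $\alpha_i>0$. Put $A=\sum_i\alpha_i$, $p=\alpha/A$ and $\bar H=H(p)$. The **uniform case** is $\alpha=(1,\dots,1)$, where probability is normalized volume on $\Delta_n$.

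Rewarded Soup outputs $\theta^{\rm rs}(\mu)=\sum_i\mu_i\theta_i$. Bone Soup with **mixing level** $\xi\in(0,1)$ uses the backbone weights $w_j=\xi e_j+(1-\xi)p$ and outputs
$$\theta^{\rm bone}(\mu)=\sum_j\lambda_j\theta^*(w_j),\qquad \lambda=\frac{\mu-(1-\xi)p}{\xi}.$$
These coefficients solve $\sum_j\lambda_jw_j=\mu$. In the uniform case, this is the circulant construction of Xie et al. (2025a) with $\beta=\xi+(1-\xi)/n$. As in their theorem, we omit the final extrapolation away from the initial model. We study the **gain**
$$G(\mu)=g_\mu(\theta^{\rm bone}(\mu))-g_\mu(\theta^{\rm rs}(\mu)).$$

### 2.2 Problem Analyses

One might expect a fixed $\beta>1/2$ to win at most preferences for every $n$. This is false even in one dimension.

**Example 1.** *Let $d=1$, and split the objectives into three equal groups with $(H_i,\theta_i)$ equal to $(\frac12,1)$, $(1,-2)$ and $(\frac32,1)$. Take uniform preferences, fix $\beta\in(0,1)$, and let $n\to\infty$. The total weight of each group tends to $1/3$ in probability, so $\theta^*(\mu)$ and $\theta^{\rm rs}(\mu)$ both tend to $0$. The backbones are $\xi H_j\theta_j/(\xi H_j+1-\xi)$, and $\xi\to\beta$. Hence*
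$$\theta^{\rm bone}(\mu)\to\frac\beta3\Big(\frac1{2-\beta}-2+\frac3{2+\beta}\Big)=-\frac{2\beta^2(1-\beta)}{3(4-\beta^2)}\ne0 .$$
*Bone Soup loses on a fraction of the simplex that tends to one.*

With two objectives, by contrast, isotropy can be dropped altogether. In the next theorem we identify a preference with its first coordinate and extend both soups affinely to $\mathbb R$.

**Theorem 1.** *Let $n=2$, $p=(\frac12,\frac12)$, $\beta\in(\frac12,1)$ and $\mu\in(0,1)$. Put $\rho=1-\frac{\beta(1-\beta)}{\mu(1-\mu)}$. For every instance and every coefficient $\nu\in\mathbb R$,*
$$R_\mu\big(\theta^{\rm bone}(\mu+\rho(\nu-\mu))\big)\le\rho^2R_\mu\big(\theta^{\rm rs}(\nu)\big).\tag{1}$$
*If $|2\mu-1|\le\sqrt{2\beta^2-2\beta+1}$, then $|\rho|\le1$, and $G(\mu)>0$ unless $\theta^{\rm rs}(\mu)$ is already optimal. For every other $\mu$, some instance has $G(\mu)<0$.*

*Proof.* See Appendix A.2. ∎

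Taking $\nu=\mu$ and isotropic Hessians recovers the theorem of Xie et al. (2025a), whose proof contains the factor $\rho^2$ for that case. There, however, both soups lie on one line, and a tuned coefficient makes Rewarded Soup exact. With general Hessians the two lines differ. Inequality (1) shows that, throughout the interval, tuned Bone Soup is at least as good as tuned Rewarded Soup.

The picture changes with a third objective.

**Proposition 1.** *Fix any $\alpha$ and $\xi$.*

1. *If $n\ge3$ and $\mu\notin\{w_1,\dots,w_n\}$, there is an instance in which $\theta^{\rm rs}(\mu)$ is optimal and $\theta^{\rm bone}(\mu)$ is not.*
2. *If $n\ge4$ and $\eta>0$, there is an instance in which the soups differ and $\Pr[G>0]\le\frac12+\eta$.*

*In both parts the Hessians can be taken arbitrarily close to the identity.*

*Proof.* See Appendix A.3. ∎

For general $n$ we therefore compare expected testing rewards. This is the population version of the inner-product metric used to evaluate these methods.

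## 3 Placing the Backbones: The Proposed Approach

We now choose the mixing level from the preference distribution alone.

### 3.1 Approach Overview

We propose $\xi=1/(A+1)$, which gives
$$w_j=\frac{\alpha+e_j}{A+1}=\frac{\mathbb E[\mu_j\mu]}{\mathbb E[\mu_j]},\qquad \lambda=(A+1)\mu-\alpha .\tag{2}$$
Thus backbone $j$ is trained for the average user, where users are counted in proportion to the weight they give objective $j$. The rule needs $n$ fine-tunings and no curvature information. In the uniform case it reads $\beta=2/(n+1)$.

**Theorem 2.** *For every $n\ge2$, every $\alpha$ and every instance, the choice (2) satisfies*
$$\mathbb E\,G(\mu)=\frac{A}{A+2}\;\mathbb E\,\big\|\theta^{\rm bone}(\mu)-\theta^{\rm rs}(\mu)\big\|^2_{\bar H}.$$
*In particular, Bone Soup has strictly larger expected testing reward than Rewarded Soup unless the two output the same model at every preference.*

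*Proof.* See Appendix A.4. ∎

Each regret involves $H(\mu)^{-1}$, but their difference is a cubic polynomial in $\mu$. Its mean can be computed from the optimality conditions of the backbones.

### 3.2 Determining the Safe Mixing Levels

Call a mixing level **safe** if $\mathbb E\,G\ge0$ for every instance in every dimension. Define
$$\gamma=\frac{A\xi}{1-\xi}-1,\qquad\tau=\frac{\xi}{1+\xi},$$
$$\Phi_i=\alpha_i(A+1)+2\gamma\,(A+1-\alpha_i+\tau\alpha_i)-(A-\alpha_i)\gamma^2\tau^2 .$$
The choice (2) corresponds to $\gamma=0$.

**Theorem 3.** *For $n\ge3$, a mixing level is safe if and only if $\Phi_i\ge0$ for all $i$. If all $\Phi_i>0$, then $\mathbb E\,G>0$ whenever the soups differ.*

*In the uniform case, every $\beta\in(\frac12,1)$ is safe for $n=2$. For $n\ge3$, the safe values form an interval $[\beta_n^-,\beta_n^+]\subset(\frac1n,1)$, given by*
$$\Phi:=n+1+2\gamma(n+\tau)-(n-1)\gamma^2\tau^2\ge0.\tag{3}$$
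*As $n\to\infty$, we have $\beta_n^-\sim\frac3{2n}$ and $\beta_n^+\sim(2/n)^{1/3}$. Moreover, $\beta_n^+<\frac12$ for all $n\ge24$.*

*Proof.* See Appendix A.4. ∎

### 3.3 Optimality of the Merged Model

We next compare (2) with every other way of choosing and linearly merging models. Throughout this subsection, preferences are uniform. For $1\le\kappa\le n$, call an instance **$\kappa$-balanced** if $H_i\preceq\kappa\bar H$ for all $i$. This places no lower bound on an individual Hessian, and every instance is $n$-balanced. We measure the conflict among the objectives by
$$\sigma^2=\frac1n\sum_i\big[r_i(\theta_i)-r_i(\theta^*(p))\big].$$

**Theorem 4.** *There are absolute constants $c,C>0$ with the following properties.*

1. *With $\beta=2/(n+1)$, every $\kappa$-balanced instance satisfies*
$$\mathbb E\,R_\mu(\theta^{\rm bone}(\mu))\le C\,\frac{\kappa^2}{n^2}\,\sigma^2 .$$
2. *For $n\ge64$ and $2\le\kappa\le n$, there is a $\kappa$-balanced instance with $\sigma>0$ such that every linear subspace $\mathcal V$ of dimension at most $\max\{n,\,n^2/(64\kappa)\}$ satisfies*
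$$\mathbb E\min_{\theta\in\mathcal V}R_\mu(\theta)\ge c\,\frac{\kappa^2}{n^2}\,\sigma^2 .$$
3. *There are $\frac32$-balanced instances, with $n\to\infty$ and fixed $\sigma>0$, on which the best linear combination of $\theta_1,\dots,\theta_n$, chosen separately for each $\mu$, has mean regret tending to $\sigma^2/3$.*

*Proof.* See Appendix A.5. ∎

The lower bound allows both the models and the coefficients to be chosen with full knowledge of the rewards.

We can also bound the volume of the winning set, which is the analogue of the interval length for two objectives.

**Corollary 1.** *Let $\beta=2/(n+1)$. There are absolute constants $c',C'>0$ such that $\Pr[G>0]\ge c'$ whenever the soups differ. If the instance is $\kappa$-balanced and $R_0:=R_p(\theta^{\rm rs}(p))>0$, then*
$$\Pr[G>0]\ge1-C'\Big(\frac{\kappa^3\sigma^2}{n^2R_0}\Big)^{1/5}.$$

*Proof.* See Appendix A.6. ∎

## 4 Numerical Illustration

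Table 1 lists the rounded roots of (3).

| $n$ | 3 | 4 | 5 | 10 | 24 |
|---|---|---|---|---|---|
| $\beta_n^-$ | 0.404 | 0.316 | 0.260 | 0.139 | 0.060 |
| $2/(n+1)$ | 0.500 | 0.400 | 0.333 | 0.182 | 0.080 |
| $\beta_n^+$ | 0.904 | 0.853 | 0.810 | 0.666 | 0.498 |

*Table 1: The safe interval and the proposed weight under uniform preferences.*

Xie et al. (2025a) experiment with $\beta\in\{0.6,0.7,0.8\}$ and at most three objectives. All these settings are safe. Their general restriction $\beta>1/2$, however, excludes every safe value once $n\ge24$.

## 5 Related Work

Our analysis connects preference-based model merging with linear approximations from resampling theory. Appendix A.1 discusses both.

## 6 Conclusions

For concave quadratic rewards, suitably mixed backbones improve on single-reward models on average, whatever the number of objectives and the Hessians. The guarantee requires more mixing as the number of objectives grows. Under uniform preferences, $\beta=2/(n+1)$ gives both an exact formula for the gain and the optimal regret rate.

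## 7 Limitations

(1) Like the theorem we extend, our results concern quadratic rewards and exactly optimized backbones. We report no language-model experiments. (2) The coefficients in (2) extrapolate, with $\mathbb E\|\lambda\|^2=n$ in the uniform case, so they can amplify training errors. (3) Theorems 2 and 3 require Dirichlet preferences, and Theorem 4 requires uniform ones. (4) We have not optimized the absolute constants or the exponent in Corollary 1.

## A Appendix

### A.1 Related Work

#### A.1.1 Model Merging

Rame et al. (2023) analyze Rewarded Soup for quadratic rewards. They show that a tuned coefficient is exact for isotropic Hessians, and they bound the regret for co-diagonalizable ones. The mixed backbones, the linear system for $\lambda$ and the interval in Theorem 1 are due to Xie et al. (2025a).

Kim et al. (2026) give empirical evidence that training on mixtures improves merging. Jia et al. (2026) learn the map from preferences to coefficients, and their theory compares merging with parameter generation. Choi and Kim (2026) express the benefit of averaging checkpoints as a variance for a single quadratic loss, whereas Theorem 2 compares two merges under $n$ different Hessians. Hessian-weighted merging (Monzón Maldonado et al., 2024) uses curvature estimates and matrix coefficients, so it lies outside the lower bound in Theorem 4.

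#### A.1.2 Resampling

If objectives are read as observations, then $\theta^*(\mu)$ under uniform preferences is a Bayesian bootstrap draw (Rubin, 1981). The weights (2) then count one observation twice, as in the positive jackknife (Jewell, 1991). Efron (1982) views the jackknife as affine interpolation on the simplex. Related linearizations are studied by Jaeckel (1972), Giordano et al. (2019) and Gibson et al. (2026).

A squared error of order $n^{-2}$ is what this literature leads one to expect in fixed dimension. Theorem 4 gives a bound free of dimension, with optimal dependence on $\kappa$. Its proof uses three standard devices: the exponential representation of the Dirichlet law, Stein's integration by parts, and a covariance argument for approximation by subspaces.

### A.2 The Proof of Theorem 1

Both soups commute with invertible affine changes of the parameter. We may therefore assume that $H_1=I+S$ and $H_2=I-S$, where $S$ is diagonal with entries in $[-1,1]$, and that $\theta_1=v=-\theta_2$.

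Put $x=2\mu-1$ and $y=2\nu-1$. Then $\xi=2\beta-1$ and $\rho=(\xi^2-x^2)/(1-x^2)$. Consider a coordinate with diagonal entry $s$, and suppress the corresponding factor of $v$. The optimum is
$$f(x)=\frac{x+s}{1+sx},$$
and Rewarded Soup outputs $y$. Bone Soup is the affine interpolant of $f$ at $\pm\xi$:
$$b(y)=\frac{s(1-\xi^2)}{1-s^2\xi^2}+D_s\,y,\qquad D_s=\frac{1-s^2}{1-s^2\xi^2}\in[0,1].\tag{4}$$
Subtraction gives
$$f(x)-x=\frac{s(1-x^2)}{1+sx},\qquad f(x)-b(x)=D_s\frac{s(\xi^2-x^2)}{1+sx}=\rho D_s\,(f(x)-x).$$
Since $b$ has slope $D_s$, it follows that
$$f(x)-b\big(x+\rho(y-x)\big)=\rho D_s\,(f(x)-y).$$
Restore the factor of $v$, square, multiply by $1+sx$, and sum over coordinates. This proves (1).

We always have $\rho<1$. Also, $\rho\ge-1$ is equivalent to $x^2\le(1+\xi^2)/2=2\beta^2-2\beta+1$. Now take $y=x$. Any coordinate in which Rewarded Soup errs has $s\ne0$, and hence $D_s<1$. This gives strictness when $|\rho|\le1$.

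If $|\rho|>1$, take $d=1$, $v=1$ and a small $s\ne0$. The regret ratio $\rho^2D_s^2$ then exceeds one. ∎

### A.3 The Proof of Proposition 1

We first derive a formula for the gain that is used throughout. Put $t=1-\xi$. The residual of Rewarded Soup is
$$q(\mu):=H(\mu)\big(\theta^*(\mu)-\theta^{\rm rs}(\mu)\big)=\sum_{i<j}\mu_i\mu_j(H_i-H_j)(\theta_i-\theta_j).\tag{5}$$
Let $L=\theta^{\rm bone}-\theta^{\rm rs}$. Using $\theta^{\rm rs}(\mu)=\sum_j\lambda_j\theta^{\rm rs}(w_j)$ and expanding the two regrets, we get
$$L(\mu)=\sum_j\lambda_jH(w_j)^{-1}q(w_j),\qquad G(\mu)=2\langle q(\mu),L(\mu)\rangle-\|L(\mu)\|^2_{H(\mu)}.\tag{6}$$
Thus $G$ is a polynomial of degree at most three, determined by $q$ and the $H_i$.

Write $q(\mu)=\sum_{i,j}Q_{ij}\mu_i\mu_j$ with $Q_{ij}=Q_{ji}$ and $Q_{ii}=0$. Set $s_j=\sum_ip_iQ_{ij}$ and $\bar s=\sum_jp_js_j$. Then
$$q(w_j)=2\xi t\,s_j+t^2\bar s.\tag{7}$$

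Let $\mathcal Q$ be the space of real polynomials $\sum_{i<j}c_{ij}\mu_i\mu_j$. Given $q_0\in\mathcal Q$ and $k\in(0,\infty)^n$, define $L_0$ and $G_0$ by (6), with $q_0$ in place of $q$ and the scalars $k_i$ in place of $H_i$.

**Lemma 1.** *(a) For $n\ge3$, the evaluations at $w_1,\dots,w_n$ are linearly independent on $\mathcal Q$.*

*(b) For every $q_0$ and $k$, there are instances indexed by small $\varepsilon>0$ with $q=(q_0,0,\dots,0)$. As $\varepsilon\to0$, they satisfy $H_i\to\mathrm{diag}(k_i,I_n)$, and $L\to(L_0,0,\dots,0)$ and $G\to G_0$ uniformly on $\Delta_n$.*

*Proof.* (a) We show that the values $q_0(w_j)$ can be prescribed freely. The map $(s_j)\mapsto(q_0(w_j))$ in (7) has eigenvalues $2\xi t$ and $2\xi t+t^2$, so it is invertible. Next, $p_js_j$ is the sum at vertex $j$ of the free edge weights $p_ip_jQ_{ij}$ on the complete graph. Weights $\frac12,\frac12,-\frac12$ on a triangle produce any chosen unit vector of vertex sums. Hence $(s_j)$ is arbitrary.

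(b) Let $a_i\in\mathbb R^n$ have entries $(a_i)_i=0$ and $(a_i)_j=-c_{ij}/2$, where $c_{ji}=c_{ij}$. Take
$$H_i=\begin{pmatrix}k_i&\varepsilon a_i^\top\\ \varepsilon a_i&I_n\end{pmatrix},\qquad\theta_i=\begin{pmatrix}0\\ e_i/\varepsilon\end{pmatrix}.$$
These matrices are positive definite for small $\varepsilon$, and $(H_i-H_j)(\theta_i-\theta_j)=(c_{ij},0,\dots,0)$. The limits follow from (6). ∎

**Part 1.** Since $\mu$ is not one of the $w_j$, at least two coefficients $\lambda_j$ are nonzero. As $k$ ranges over a neighborhood of $(1,\dots,1)$, the vector $(k^\top w_j)_j$ ranges over an open set. By Lemma 1(a), the functionals
$$q_0\mapsto L_0(\mu)=\sum_j\frac{\lambda_j\,q_0(w_j)}{k^\top w_j}$$
then span a space of dimension at least two. One of them is not a multiple of evaluation at $\mu$. For that $k$, some $q_0$ has $q_0(\mu)=0$ and $L_0(\mu)\ne0$. Lemma 1(b) gives an instance with $q(\mu)=0$ and $L(\mu)\ne0$, as required.

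**Part 2.** Take all $k_i=1$, and choose $q_1\in\mathcal Q$ equal to $1$ at every $w_j$. Since $\binom n2>n$, some nonzero $q_2\in\mathcal Q$ vanishes at every $w_j$. It is nonzero almost everywhere on $\Delta_n$, so we can choose its sign to have $\Pr[q_2<0]\ge\frac12$.

For $q_0=q_1+Mq_2$ we have $L_0\equiv1$ and $G_0=2q_1+2Mq_2-1$. For large $M$, this gives $\Pr[G_0<0]>\frac12-\eta$. By Lemma 1(b), the same inequality holds for $G$ when $\varepsilon$ is small. ∎

### A.4 The Proofs of Theorems 2 and 3

Since $L$ is affine, we can write $L(\mu)=\sum_j\mu_jz_j$ on $\Delta_n$. Put $\bar z=\sum_jp_jz_j$ and $\Gamma=\sum_jp_jH_jz_j$, and define
$$X=\|\bar z\|_{\bar H}^2,\qquad Y=\sum_jp_j\|z_j\|^2_{\bar H},\qquad U=\sum_jp_j\|z_j\|^2_{H_j},\qquad V=\langle\Gamma,\bar z\rangle .$$

**Lemma 2.** *For every $\xi\in(0,1)$,*
$$(A+1)(A+2)\,\mathbb E\,G=A^2X+AY+2\gamma\,(U+A\tau V).\tag{8}$$
*The same formula holds for the scalar gains $G_0$.*

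*Proof.* The third moments of the Dirichlet distribution are
$$(A+1)(A+2)\,\mathbb E[\mu_i\mu_j\mu_k]=A^2p_ip_jp_k+A(\delta_{ij}p_ip_k+\delta_{ik}p_ip_j+\delta_{jk}p_ip_j)+2\delta_{ij}\delta_{jk}p_i .$$
Since $Q_{ii}=0$, they give
$$(A+1)(A+2)\,\mathbb E\langle q,L\rangle=A^2\langle\bar s,\bar z\rangle+2A\sum_jp_j\langle s_j,z_j\rangle,\tag{9}$$
$$(A+1)(A+2)\,\mathbb E\|L\|_{H(\mu)}^2=A^2X+AY+2AV+2U.\tag{10}$$

Bone Soup is exact at $w_j$, so $q(w_j)=H(w_j)L(w_j)$. By (7), this reads
$$2\xi t\,s_j+t^2\bar s=\xi^2H_jz_j+\xi t\,(H_j\bar z+\bar Hz_j)+t^2\bar H\bar z .$$
Average these equations with weights $p_j$, use $2\xi t+t^2=t(1+\xi)$, and substitute the result back. This yields
$$\bar s=\bar H\bar z+\frac{\xi\tau}{t}\Gamma,\qquad 2s_j=\frac\xi tH_jz_j+H_j\bar z+\bar Hz_j-\tau\Gamma .$$
Because $A\xi/t=\gamma+1$, the right side of (9) becomes
$$A^2X+AY+AV+(\gamma+1)U+A\gamma\tau V .$$
Doubling and subtracting (10) proves (8). We used only (6), (7) and $Q_{ii}=0$, so the argument also covers $G_0$. ∎

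**Proof of Theorem 2.** Here $\gamma=0$, so the right side of (8) is $A(AX+Y)$. The second moments $\mathbb E[\mu_i\mu_j]=(Ap_ip_j+\delta_{ij}p_i)/(A+1)$ give
$$\mathbb E\|L\|^2_{\bar H}=\frac{AX+Y}{A+1}.$$
The identity follows. Since $\bar H\succ0$ and $L$ is affine, its right side vanishes only if $L\equiv0$. ∎

**Proof of Theorem 3.** For $\zeta\in\mathbb R^n$, put $Z=\sum_j\alpha_j\zeta_j$ and define the quadratic forms
$$F_i(\zeta)=Z^2+\sum_j\alpha_j\zeta_j^2+2\gamma\zeta_i^2+2\gamma\tau\zeta_iZ .$$
Collecting the terms that contain each $H_i$, we can write the right side of (8) as
$$\sum_{i=1}^np_i\sum_{l=1}^dF_i\big((H_i^{1/2}z_1)_l,\dots,(H_i^{1/2}z_n)_l\big).\tag{11}$$

Fix $i$ and let $m=A-\alpha_i$. For given $\zeta_i$ and $Z$, Cauchy–Schwarz shows that $F_i$ is minimized exactly when the other coordinates are equal. The minimum is
$$\frac1m\Big[(m+1)Z^2+2(m\gamma\tau-\alpha_i)Z\zeta_i+(2\gamma m+\alpha_iA)\zeta_i^2\Big].$$
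The form in brackets has a positive leading coefficient and determinant $m\Phi_i$. Hence $F_i$ is positive semidefinite exactly when $\Phi_i\ge0$, and positive definite exactly when $\Phi_i>0$.

*Sufficiency.* If all $\Phi_i\ge0$, then (11) is nonnegative. If all $\Phi_i>0$, it is at least a positive multiple of $\sum_j\|z_j\|^2_{\bar H}$.

*Necessity.* Suppose that $F_i(\zeta)<0$ for some $i$ and $\zeta$. Take $k_i=1$, and take the other $k_j>0$ so small that $\sum_jp_jk_jF_j(\zeta)<0$. By Lemma 1(a), some $q_0\in\mathcal Q$ satisfies $q_0(w_j)=(k^\top w_j)(\zeta^\top w_j)$ for all $j$. Then $L_0(\mu)=\zeta^\top\mu$, and (11) gives $\mathbb E\,G_0<0$. Lemma 1(b) supplies an instance with $\mathbb E\,G<0$.

*The uniform case, $n\ge3$.* Every $\Phi_i$ now equals $\Phi$. Parametrize by $\gamma\in(-1,\infty)$. Both
$$\beta=\frac{\gamma+2}{\gamma+n+1}\qquad\text{and}\qquad\tau=\frac{\gamma+1}{n+2\gamma+2}$$
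are increasing in $\gamma$. With $y=\gamma\tau$, we have $\Phi=n+1+2n\gamma+2y-(n-1)y^2$.

On $(-1,0]$, we have $|y|\le1/n$ and $|dy/d\gamma|\le1/n$. Thus $d\Phi/d\gamma\ge2n-4/n>0$, and $\Phi$ increases from $1-n$ to $n+1$. Its unique root there is $\gamma=-\frac12+O(1/n)$, which gives $\beta_n^-\sim3/(2n)$.

On $(0,\infty)$, the function
$$\frac\Phi y=\frac{n+1}y+\frac{2n}\tau+2-(n-1)y$$
decreases strictly from $+\infty$ to $-\infty$. So $\Phi$ has exactly one further root, and the safe set is an interval. At that root,
$$(n-1)\gamma\tau^2=2n+2\tau+\frac{n+1}{\gamma}.$$
In particular, $\gamma\tau^2\ge2$. Since $\tau\le(\gamma+1)/n$, this forces $\gamma\to\infty$ as $n\to\infty$. The equation then gives $\gamma\tau^2\to2$, so $\tau\to0$. Consequently $\tau\sim\xi$ and $\gamma\sim n\xi$, and $\beta_n^+\sim\xi\sim(2/n)^{1/3}$.

At $\beta=\frac12$, we have $\gamma=n-3$ and $\tau=(n-2)/(3n-4)$. For $n\ge24$, this gives $\frac{11}{34}\le\tau<\frac13$ and $\gamma\tau^2>2.19$. Hence $\Phi/\gamma<2n+2-2.19(n-1)<0$, so $\beta_n^+<\frac12$.

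*The uniform case, $n=2$.* Work in one coordinate as in Appendix A.2. By (4), $z_1=a(1-s)$ and $z_2=a(1+s)$, where $a=s(1-\xi^2)/(1-s^2\xi^2)$. The contribution of this coordinate to the right side of (8) is
$$a^2\Big[6+2s^2+2(1-s^2)\frac{9\xi^2-1}{1-\xi^2}\Big]\ge4a^2\ge0,$$
because the fraction is at least $-1$. ∎

### A.5 The Proof of Theorem 4

The upper bound requires control of an inverse random matrix without any factor depending on the dimension. It suffices to test that matrix against quadratic polynomials.

**Lemma 3.** *Let $0\preceq K_i\preceq\delta I$ with $\sum_{i=1}^nK_i=I$ and $\delta\le1/196$. Let $x_1,\dots,x_n$ be independent standard exponential variables, and put $W=\sum_ix_iK_i$. Every $\mathbb R^d$-valued polynomial $f(x)$ of degree at most two satisfies*
$$\mathcal N(f):=\mathbb E\langle f,W^{-1}f\rangle\le2\,\mathbb E\|f\|^2 .$$

*Proof.* The hypotheses imply $\delta\ge1/n$, so $n\ge196$. By replacing $K_i$ with $(1-\varepsilon)K_i+\varepsilon I/n$ and using Fatou's lemma, we may assume that all $K_i\succ0$. Then $\|W^{-1}\|$ is at most a constant times $1/\sum_ix_i$, and all expectations below are finite.

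Let $M$ be the maximum of $\mathcal N(f)$ over polynomials of degree at most two with $\mathbb E\|f\|^2=1$. Let $f$ attain it. We may assume $M\ge1$.

The Laguerre polynomials $\ell_k$ are orthonormal for the exponential law. They satisfy $\mathbb E[x\ell_k'\ell_l']=k\delta_{kl}$ and $x\ell_k'=k(\ell_k-\ell_{k-1})$. Expanding $f=\sum_{|\nu|\le2}f_\nu\prod_i\ell_{\nu_i}(x_i)$, we obtain
$$\sum_i\mathbb E\,x_i\|\partial_if\|^2\le2,\qquad \sum_i\mathbb E\|x_i\partial_if\|^2\le4\sum_\nu\sum_i\nu_i^2\|f_\nu\|^2\le16 .$$
Both $K_if$ and $x_i\partial_if$ have degree at most two, and $\sum_iK_i^2\preceq\delta I$. Therefore
$$\sum_i\mathcal N(K_if)\le\delta M,\qquad\sum_i\mathcal N(x_i\partial_if)\le16M.\tag{12}$$

Put $h=W^{-1}f$. Then $M-1=-\sum_i\mathbb E[(x_i-1)\langle f,K_ih\rangle]$. Apply the identity $\mathbb E[(x_i-1)\varphi]=\mathbb E[x_i\partial_i\varphi]$, with $\partial_ih=W^{-1}(\partial_if-K_ih)$, to get
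$$M-1=-\sum_i\mathbb E\,x_i\langle\partial_if,K_ih\rangle-\sum_i\mathbb E\langle K_if,W^{-1}x_i\partial_if\rangle+\sum_i\mathbb E\,x_i\langle W^{-1}K_if,K_ih\rangle .$$
We bound the three sums in absolute value by Cauchy–Schwarz, noting that $\sum_i\mathbb E\|h\|^2_{x_iK_i}=M$.

- The first is at most $\sqrt{2\delta}\sqrt M$.
- The second is at most $4\sqrt\delta M$, by (12).
- The third is at most $\sqrt\delta M$, because $x_iK_i\preceq W$ implies $\mathbb E\|W^{-1}K_if\|^2_{x_iK_i}\le\mathcal N(K_if)$.

Thus $M-1\le7\sqrt\delta M\le M/2$, and $M\le2$. ∎

**Part 1.** After an affine change of the parameter, $\bar H=I$ and $\theta^*(p)=0$. Set $\delta=\kappa/n$, $K_i=H_i/n$ and $c_i=K_i\theta_i$. Then
$$\sum_iK_i=I,\qquad\sum_ic_i=0,\qquad\sigma^2=\sum_i\|\theta_i\|^2_{K_i},\qquad\sum_i\|c_i\|^2\le\delta\sigma^2 .$$
Backbone $j$ is $(I+K_j)^{-1}c_j=c_j-v_j$, where $\|v_j\|\le\delta\|c_j\|$. Since $\lambda_j=(n+1)\mu_j-1$,
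$$\theta^{\rm bone}(\mu)=T(\mu)-\sum_j\lambda_jv_j,\qquad T(\mu)=(n+1)\sum_j\mu_jc_j .$$

We first bound the correction term. Reweighting the uniform law by $n\mu_k$ gives $\mathrm{Dir}(\mathbf 1+e_k)$. This law has mean $w_k$ and covariance $(\mathrm{diag}(w_k)-w_kw_k^\top)/(n+2)$. Under it, $\lambda$ has mean $e_k$ and covariance at most $2I$. Hence
$$\mathbb E\Big\|\sum_j\lambda_jv_j\Big\|^2_{H(\mu)}\le\sum_k\Big(\|v_k\|^2_{K_k}+2\sum_j\|v_j\|^2_{K_k}\Big)\le3\delta^3\sigma^2.\tag{13}$$

For the main term, write $\mu=x/(n\omega)$, where the $x_i$ are independent standard exponentials and $\omega=\frac1n\sum_ix_i$. The variable $\omega$ is independent of $\mu$, with $\mathbb E\omega=1$ and $\mathbb E\omega^2=(n+1)/n$. Put
$$W=\sum_ix_iK_i=\omega H(\mu),\qquad b=\sum_ix_ic_i=\frac{n\omega}{n+1}T(\mu).$$
Then $\theta^*(\mu)=W^{-1}b$. Jensen's inequality, applied under the law of $\omega$ reweighted by $\omega$, gives
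$$\mathbb E\|\theta^*-T\|^2_{H(\mu)}\le J:=\mathbb E\|\theta^*-b\|_W^2=\mathbb E\langle f,W^{-1}f\rangle,\qquad f=(W-I)b.\tag{14}$$

With $y_i=x_i-1$, we have $f=\sum_{i,j}y_iy_jK_ic_j$. The variables $1$, $y_i^2-1$ and $y_iy_j$ for $i<j$ are orthogonal, with second moments $1$, $8$ and $1$. Thus
$$\mathbb E\|f\|^2=\Big\|\sum_iK_ic_i\Big\|^2+8\sum_i\|K_ic_i\|^2+\sum_{i<j}\|K_ic_j+K_jc_i\|^2 .$$
Cauchy–Schwarz gives $\|\sum_iK_ic_i\|^2\le\sum_i\|c_i\|^2_{K_i}$. Using also $\sum_iK_i^2\preceq\delta I$, we find
$$\mathbb E\|f\|^2\le(\delta+8\delta^2+2\delta)\sum_i\|c_i\|^2\le11\delta^2\sigma^2 .$$
If $\delta\le1/196$, Lemma 3 yields $J\le22\delta^2\sigma^2$.

For larger $\delta$, a crude bound suffices. We have $J=\mathbb E\|\theta^*\|_W^2-2\,\mathbb E\|b\|^2+\mathbb E\|b\|^2_W$, where
$$\|\theta^*\|^2_W\le\sum_ix_i\|\theta_i\|_{K_i}^2,\qquad\mathbb E\|b\|_W^2=\sum_i\|c_i\|^2+2\sum_i\|c_i\|^2_{K_i}\le3\sigma^2 .$$
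So $J\le4\sigma^2\le4\cdot196^2\,\delta^2\sigma^2$. In both cases, (13) and (14) bound the mean regret by $2J+6\delta^3\sigma^2\le C\delta^2\sigma^2$.

**Part 2.** Let $m=4k$ be the smallest multiple of four that is at least $\max\{64,\,3n/(2\kappa)\}$. Then $m\le n$ and $m\le64n/\kappa$. Form $g=\lfloor n/m\rfloor\ge n/(2m)$ blocks of $m$ objectives, and make any remaining rewards constant.

The parameter space is the orthogonal sum of $g$ copies of $\mathbb R^{k+1}\otimes\mathbb R^k$. The first factor has basis $e_0,\dots,e_k$. The objectives in a block depend only on the corresponding copy, and they come in pairs:

- For $1\le i\le k$, two objectives have Hessians $\big(I\pm\frac12(e_0e_i^\top+e_ie_0^\top)\big)\otimes I$ and maximizer $0$.
- For $1\le j\le k$, two objectives have Hessian $I$ and maximizers $\pm e_0\otimes e_j$.

Then $\bar H=(m/n)I$ and $H_i\preceq\frac32I$, so the instance is $\kappa$-balanced. Also $\theta^*(p)=0$ and $\sigma^2=2kg/n$.

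Consider a block with total preference weight $\omega$. Let $\omega a_i$ be the difference of the weights in the $i$-th pair of the first kind. Define $\omega a_j'$ likewise for the second kind. Then $\|a\|\le1$, and on this block
$$H(\mu)=\omega\Big(I+\tfrac12(e_0a^\top+ae_0^\top)\Big)\otimes I\succeq\frac\omega2I,\qquad\theta^*(\mu)=\frac{(e_0-a/2)\otimes a'}{1-\|a\|^2/4}.$$
The vectors of proportions within the blocks are uniform on $\Delta_m$. They are independent of each other and of the block totals. Hence $\theta^*(\mu)$ is independent of the totals. Each total satisfies $\mathbb E[1/\omega]=(n-1)/(m-1)\le2n/m$.

Let $\mathcal U$ be the span of the directions $e_i\otimes e_j$ with $i\ge1$, over all blocks. Its dimension is $D=gk^2\ge nm/32$, so $\dim\mathcal V\le D/2$. Swapping the members of a pair changes the sign of one $a_i$ or one $a_j'$ and preserves the distribution. The coordinates of $\theta^*(\mu)$ in $\mathcal U$ are therefore centered and uncorrelated. Their common variance satisfies
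$$v\ge\tfrac14\mathbb E\big[a_1^2(a_1')^2\big]=\frac1{m(m+1)(m+2)(m+3)}\ge\frac1{2m^4}.$$

Let $\phi(\mu)$ be the orthogonal projection of $\theta^*(\mu)$ onto $\mathcal U\cap\mathcal V^\perp$. This space has dimension at least $D/2$. By the independence just noted,
$$\mathbb E\|\phi\|^2\ge\frac{vD}2,\qquad\mathbb E\|\phi\|^2_{H(\mu)^{-1}}\le\frac{4n}m\,\mathbb E\|\phi\|^2 .$$
Every $\theta\in\mathcal V$ satisfies $\langle\phi,\theta^*-\theta\rangle=\|\phi\|^2$. Cauchy–Schwarz now gives
$$\mathbb E\min_{\theta\in\mathcal V}R_\mu(\theta)\ge\frac{(\mathbb E\|\phi\|^2)^2}{\mathbb E\|\phi\|^2_{H(\mu)^{-1}}}\ge\frac{m\,vD}{8n}\ge\frac{\sigma^2}{128m^2}\ge2^{-19}\frac{\kappa^2}{n^2}\sigma^2 .$$

**Part 3.** Let $n$ be even and $d=2$. Give half of the objectives the Hessian $\mathrm{diag}(\frac32,\frac12)$ and the maximizer $(1,1)$. Give the other half $\mathrm{diag}(\frac12,\frac32)$ and $(-1,-1)$. Then $\bar H=I$, $\theta^*(p)=(\frac12,-\frac12)$ and $\sigma^2=\frac32$.

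All linear combinations of the $\theta_i$ lie on the line through $(1,1)$ and the origin. The least regret on that line is a continuous function on $[0,1]$ of the total weight of the first half. It equals $\frac12$ when that weight is $\frac12$. The weight tends to $\frac12$ in probability, so the mean regret tends to $\frac12=\sigma^2/3$. ∎

### A.6 The Proof of Corollary 1

We use the following case of Theorem 8 of Carbery and Wright (2001). There is an absolute constant $C_0$ such that, under any log-concave probability measure, a real polynomial $P$ of degree at most $k$ with $\mathbb E|P|>0$ satisfies
$$\Pr\big[|P|\le\varepsilon\,\mathbb E|P|\big]\le C_0\,k\,\varepsilon^{1/k}\qquad\text{for all }\varepsilon>0.\tag{15}$$
The uniform measure on $\Delta_n$ is log-concave.

Suppose that the soups differ. Then $\mathbb E\,G>0$ by Theorem 2. Applying (15) to $G^2$, which has degree at most six, gives $\mathbb E|G|\ge c_1(\mathbb E\,G^2)^{1/2}$ for an absolute $c_1>0$. Since $\mathbb E\,G>0$, the positive part satisfies $\mathbb E\,G_+\ge\frac12\mathbb E|G|$. Therefore
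$$\Pr[G>0]\ge\frac{(\mathbb E\,G_+)^2}{\mathbb E\,G^2}\ge\frac{c_1^2}4 .$$

For the second claim, normalize $\bar H=I$. Then $H(\mu)\preceq\kappa I$, so $R_\mu(\theta^{\rm rs}(\mu))\ge\|q(\mu)\|^2/\kappa$. By (5), $\mathbb E\,q=\frac n{n+1}q(p)$. Since $\|q(p)\|^2=R_0$, this gives $\mathbb E\|q\|^2\ge R_0/4$.

Apply (15) to the quartic $\|q\|^2$, and apply Markov's inequality with Theorem 4(1). For every $\eta>0$,
$$\Pr[G\le0]\le\Pr[R_\mu(\theta^{\rm rs})\le\eta]+\Pr[R_\mu(\theta^{\rm bone})\ge\eta]\le4C_0\Big(\frac{4\kappa\eta}{R_0}\Big)^{1/4}+\frac{C\kappa^2\sigma^2}{n^2\eta}.$$
Taking $\eta=\frac{R_0}{\kappa}\big(\frac{\kappa^3\sigma^2}{n^2R_0}\big)^{4/5}$ completes the proof. ∎
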